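# Spike counts per cycle constrain the type of macroscopic phase-resetting curves in exact mean-field gamma circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The macroscopic phase-resetting curve (mPRC) of a rhythm is of type I when excitation never delays the rhythm. We show that this property is constrained by the mean number of spikes that a cell fires per cycle. We use the exact firing-rate equations for quadratic integrate-and-fire neurons with Lorentzian heterogeneity and exponential synapses, in the two circuits studied by Dumont and Gutkin. In the interneuronal (ING) circuit the only feedback is mutual inhibition. In the pyramidal-interneuronal (PING) circuit the only connections run between the two populations.

For ING, we prove that the mPRC for a brief current pulse is never of type I. The mPRC for synaptic input can be, but only if the interneurons fire more than half a spike per cycle. For PING, a type I response to current pulses on the *pyramidal cells* requires more than half a spike per cycle from the *interneurons*, and here the constant one half is sharp. Finally, if every population in the feedback loop fires at most half a spike per cycle, then each of their firing rates has exactly one peak per cycle, and each of their mPRCs has exactly one advancing and one delaying lobe.

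## Author summary

A stimulus can shift a brain rhythm forward or backward, and the direction of the shift affects how the rhythm locks to others. In model circuits this direction is usually found by computation, one parameter set at a time. For two standard circuits, we find restrictions that hold at all parameter values and can be checked by counting spikes. If the cells that generate the rhythm skip at least every other cycle on average, then excitation advances the rhythm during one part of the cycle and delays it during the rest.

## Introduction

Phase-resetting curves are commonly divided into type I, for which excitation only advances an oscillator, and type II, for which it can also delay it. The distinction matters for synchronization [1, 2]. A single quadratic integrate-and-fire (QIF) neuron is the canonical type I oscillator [2], but a rhythm generated by many such neurons need not inherit this property.

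Dumont and Gutkin [3], extending [4], computed mPRCs from the exact firing-rate equations of [5] and used them to predict the locking of two circuits. For PING they report a monophasic response to excitation of the pyramidal cells and a biphasic response to excitation of the interneurons. For ING they report a monophasic response. Related computations for noisy populations appear in [6, 7]. Xu and Riecke [8] showed numerically that heterogeneity can produce biphasic responses in both kinds of rhythm. They traced this to a stimulus changing the number of inhibitory spikes. Recent simulations examine how synaptic delays shape such responses [9].

These studies find the type at selected parameters. We ask whether something visible in the unperturbed rhythm forces it. We know of no earlier theorem on the sign, or the number of zeros, of these mPRCs at arbitrary parameters.

The relevant observable turns out to be the number of spikes per cell per cycle, and its critical value is one half. The range below this value is of particular interest, because cells often fire on only a minority of the cycles of a fast cortical rhythm [10].

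Our proofs use Sturm comparison, with the cumulative spike count as the independent variable. To count zeros we borrow from the theory of variation-diminishing operators on the circle [11] and of monotone cyclic feedback systems [12]. The firing-rate equations are not such a system, since rate and voltage form a negative loop within each population. We show that a population nevertheless acts monotonically on periodic inputs when it fires sparsely enough.

We first introduce the model and state the results for ING, for PING and for sparse rhythms. All proofs are in the Method section.

## Results

### The circuits and their resetting curves

For $\alpha,\beta\in\{E,I\}$, the reduced network of [3] is
$$
\begin{aligned}
\dot r_\alpha&=\Delta_\alpha/\pi+2r_\alpha V_\alpha,\\
\dot V_\alpha&=V_\alpha^2-\pi^2r_\alpha^2+\eta_\alpha+s_{\alpha E}-s_{\alpha I},\\
\tau_s\dot s_{\alpha\beta}&=-s_{\alpha\beta}+J_{\alpha\beta}r_\beta .
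\end{aligned}\tag{1}
$$
Here $r_\alpha$ is the firing rate and $V_\alpha$ the mean voltage. We assume $\Delta_\alpha,\tau_s>0$ and $J_{\alpha\beta}\ge0$. Constant external currents are included in $\eta_\alpha$. Membrane time constants have been absorbed by rescaling voltages and currents, which changes neither time nor rates. The two circuits are:

- **ING:** $J_{EE}=J_{IE}=0$ and $J_{II}>0$.
- **PING:** $J_{EE}=J_{II}=0$ and $J_{EI},J_{IE}>0$.

A *rhythm* is an exponentially stable limit cycle of (1) with positive rates. Let $T$ be its minimal period and $\Theta$ its asymptotic phase, normalized by $\dot\Theta=1$. Along the cycle, define
$$
z_\alpha=\frac{\partial\Theta}{\partial V_\alpha},\qquad
y_\alpha=\frac1{\tau_s}\frac{\partial\Theta}{\partial s_{\alpha E}},\qquad
\nu_\alpha=\int_0^Tr_\alpha\,dt .
$$
The *current mPRC* $z_\alpha$ is the response to a brief current pulse. The *synaptic mPRC* $y_\alpha$ is the response to a pulse arriving through an excitatory synapse. The number $\nu_\alpha$ is the mean spike count per cell per cycle. A curve is of *type I* if it is nonnegative and not identically zero.

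A *lobe* of $z_\alpha$ is an interval between consecutive zeros. It is *advancing* if $z_\alpha>0$ there and *delaying* if $z_\alpha<0$. The number of spikes it *carries* is the integral of $r_\alpha$ over it.

**Definition.** The curve $z_\alpha$ obeys the *half-spike rule* if:

1. it changes sign;
2. every delaying lobe carries more than half a spike, and every advancing lobe less than half a spike;
3. the delaying lobes together carry more than $\nu_\alpha/2$ spikes.

In particular, the rule implies $\nu_\alpha>1/2$.

### Interneuronal rhythms always have a delaying lobe

**Theorem 1.**

(a) *For every ING rhythm, $z_I$ changes sign. If $y_I$ is of type I, then $z_I$ obeys the half-spike rule, and so $\nu_I>1/2$.*

(b) *Fix all ING parameters except $\Delta_I$, with $\eta_I>0$. For all sufficiently small $\Delta_I$ there is a rhythm with $y_I>0$ everywhere. For this rhythm, $-\min z_I\asymp\Delta_I$, and the time per cycle during which $z_I<0$ is $\asymp\sqrt{\Delta_I}$.*

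Here $\asymp$ means that the ratio of the two sides stays between positive constants as $\Delta_I\to0$.

A monophasic ING response, as reported in [3], is therefore possible for the synaptic mPRC but never exact for the current mPRC. The delaying lobe can be too short and shallow to notice, yet most interneuron spikes are fired inside it.

### A sharp threshold for PING

**Theorem 2.**

(a) *For every PING rhythm, if $z_E$ is of type I, then $z_I$ obeys the half-spike rule, and so $\nu_I>1/2$. If $z_I$ is of type I, then $z_E$ changes sign and $\nu_E>1/2$.*

(b) *For every $\varepsilon>0$ there is a PING circuit with a rhythm for which $z_E>0$ everywhere and $\nu_I<1/2+\varepsilon$.*

Thus a monophasic pyramidal response to current forces a biphasic interneuronal one, which is the pairing found in [3, 4].

### Sparse rhythms are exactly biphasic

The *loop populations* are $I$ for ING, and both $E$ and $I$ for PING. Call a rhythm *sparse* if $\nu_\alpha\le1/2$ for each loop population.

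**Theorem 3.**

(a) *Let $\alpha$ be a loop population of a sparse ING or PING rhythm. Then $r_\alpha$ has exactly two critical points per cycle, a nondegenerate maximum and a nondegenerate minimum. Each of $z_\alpha$ and $y_\alpha$ has exactly two zeros per cycle, both simple.*

(b) *For suitable parameters, both circuits have rhythms in which the spike counts of all loop populations are as small as desired.*

Part (a) requires no closeness to a bifurcation and no bound on the amplitude or the coupling.

The source of the constant is simple. An unconnected QIF population responds to a small kick by ringing. After it has fired $n$ further spikes per cell, the change in its rate has the sign of $\sin2\pi n$. The ringing thus reverses sign after half a spike, and a sparse cycle ends before this happens.

## Discussion

Spike counts constrain locking as well as resetting. In the averaged phase equation for a weak periodic train of synaptic pulses, locked states are the solutions of $y_\alpha(\theta)=\text{constant}$, with the constant proportional to the detuning. By Theorem 3, a sparse rhythm driven through a loop population has exactly one stable locked phase for every sufficiently small detuning. In particular, excitation can entrain it to a slower input, which a type I synaptic mPRC does not allow.

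The results rely on Lorentzian heterogeneity. In the integrate-and-fire simulations of [8], the infinitesimal ING response becomes biphasic only above a threshold of heterogeneity. Theorem 1 shows that (1) has no such threshold.

We prove sharpness of one half only for the first implication of Theorem 2(a), and the examples use widely separated parameters. We do not know the optimal constant for the synaptic mPRC of ING. Circuits with all four connections are not classified here, although Lemma 1(a) below shows that $z_E$ and $z_I$ are never both of type I, whatever the weights.

## Method

### The adjoint equation as a feedback loop

Drop the population index and set $w=V+i\pi r$. The first two equations of (1) become
$$
\dot w=w^2+\eta+i\Delta+s_E-s_I .
$$
Integrating $\dot r/r$ over a period gives
$$
q:=\exp\Big(2\int_0^TV\Big)=\exp\Big(-\int_0^T\frac{\Delta}{\pi r}\Big)<1.\tag{2}
$$
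On $T$-periodic functions, define
$$
Kf(t)=\frac1{\tau_s}\int_{-\infty}^te^{-(t-t')/\tau_s}f(t')\,dt',\qquad
\mathcal Rf(t)=\frac1\pi\operatorname{Im}\int_{-\infty}^te^{2\int_{t'}^tw}f(t')\,dt'.
$$
Thus $K$ is the synaptic filter, and $\mathcal Rf$ is the periodic linear response of the rate to a current $f$. A star denotes the $L^2$ adjoint.

The gradient $Z$ of $\Theta$ is a nonzero periodic solution of the adjoint variational equation. Its synaptic components give $Z_{s_{\alpha E}}=-Z_{s_{\alpha I}}=\tau_sK^*z_\alpha$, so $y_\alpha=K^*z_\alpha$. For each population, the other components satisfy
$$
-\dot Z_r=2VZ_r-2\pi^2rz+f,\qquad -\dot z=2Vz+2rZ_r,\tag{3}
$$
with
$$
f_E=J_{EE}y_E+J_{IE}y_I,\qquad f_I=-J_{EI}y_E-J_{II}y_I.\tag{4}
$$
For $\zeta=Z_r+i\pi z$, equation (3) reads $-\dot\zeta=2w\zeta+f$. By (2) its periodic solution is unique, and $z=\mathcal R^*f$. Summing over periods, with $n=\int_t^{t'}r$, gives
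$$
\mathcal R^*f(t)=\int_t^{t+T}e^{2\int_t^{t'}V}\,
\frac{\sin2\pi n+q\sin2\pi(\nu-n)}{\pi\,|1-qe^{2\pi i\nu}|^2}\,f(t')\,dt'.\tag{5}
$$
If $z_E=z_I=0$, then $Z=0$. Hence for ING we have $z_E=0$ and $z_I\not\equiv0$, while for PING neither curve vanishes identically. The cycle and $Z$ are real analytic.

### Lobes and sign changes

For a nonzero analytic periodic function $f$, let $S(f)$ be its number of sign changes on the circle $\mathbb R/T\mathbb Z$.

**Lemma 1.** *Let $r>0$ and $V$ be any analytic $T$-periodic functions with $\int_0^TV<0$, and put $\nu=\int_0^Tr$. Let $f\not\equiv0$ be analytic and $T$-periodic, and let $z=\mathcal R^*f$.*

(a) *If $f\le0$, then $z$ takes negative values.*

(b) *If $f\le0$ and $z$ also takes positive values, then $z$ obeys the half-spike rule.*

(c) *If $\nu\le1/2$, then $\mathcal R^*$ preserves nonnegativity and $S(z)\le S(f)$. Equality requires all zeros of $z$ to be simple. The same holds for $\mathcal R$.*

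*Proof.* (a) Suppose $z\ge0$. The first equation of (3) gives
$$
Z_r(t)=\int_t^\infty e^{2\int_t^{t'}V}(f-2\pi^2rz)\,dt'<0 .
$$
The second then gives $z(t)=\int_t^\infty e^{2\int_t^{t'}V}\,2rZ_r\,dt'<0$, a contradiction.

(b) Put $\mathcal E=\exp(2\int_0^tV)$, $\phi=2\pi\int_0^tr$ and $x=\mathcal Ez$. From (3) we get $x_\phi=-\mathcal EZ_r/\pi$ and
$$
x_{\phi\phi}+x=g,\qquad g=\frac{\mathcal Ef}{2\pi^2r}.\tag{6}
$$
Consider a lobe that starts at $\phi_0$ and carries $n$ spikes. Two integrations by parts over it give
$$
\Big(1-\frac1{4n^2}\Big)\int x\sin\frac{\phi-\phi_0}{2n}\,d\phi=\int g\sin\frac{\phi-\phi_0}{2n}\,d\phi.\tag{7}
$$
If $f\le0$, the right side is negative. Hence $n<1/2$ on advancing lobes and $n>1/2$ on delaying lobes.

Near a zero $\phi_1$ of order $k\ge2$, we have $g\sim k(k-1)x/(\phi-\phi_1)^2$. So, for any $f$,

$(*)$ *on both sides of a multiple zero of $z$, and close to it, $f$ has the sign of $z$.*

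When $f\le0$, two advancing lobes therefore cannot be adjacent. Each is followed by a delaying lobe, which carries more spikes.

(c) The kernel in (5) is nonnegative for $0\le n\le\nu\le1/2$. For the second claim we may assume that $z$ has a zero. Every lobe has $n\le1/2$, and $g$ vanishes on no interval. By (7), each lobe contains a point at which $f$ and $z$ have opposite signs. Reading the signs of $f$ at these points gives $S(f)\ge S(z)$. At a multiple zero, inserting the two points supplied by $(*)$ adds two sign changes. Time reversal gives the statements for $\mathcal R$. ∎

**Lemma 2.** *A nonzero analytic periodic function $f$ changes sign strictly between any two consecutive zeros of $K^*f$. In particular $S(K^*f)\le S(f)$. The same holds for $K$.*

*Proof.* Integrate $\frac d{dt}(e^{-t/\tau_s}K^*f)=-e^{-t/\tau_s}f/\tau_s$ between the two zeros. For $K$, reverse time. ∎

**Proof of Theorem 1(a).** Here $f_I=-J_{II}K^*z_I$. If $z_I\ge0$, then $f_I\le0$, contradicting Lemma 1(a). The same argument applied to $-Z$ excludes $z_I\le0$. If $y_I\ge0$, Lemma 1(b) applies. ∎

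**Proof of Theorem 2(a).** Suppose $z_E\ge0$, so that $f_I\le0$. If $z_I\le0$, then $f_E\le0$, and Lemma 1(a) contradicts $z_E\ge0$. So $z_I$ takes positive values, and Lemma 1(b) applies to it.

Suppose instead $z_I\ge0$, so that $f_E\ge0$. By the first part, $z_E$ takes negative values. Now apply Lemma 1(b) to $-z_E=\mathcal R_E^*(-f_E)$. ∎

### The shape of sparse rhythms

We prove Theorem 3(a). Define the loop operator
$$
\mathcal L=-J_{II}\mathcal R_IK\quad\text{(ING)},\qquad
\mathcal L=-J_{EI}J_{IE}\mathcal R_IK\mathcal R_EK\quad\text{(PING)}.
$$
It is compact on $L^2$. Differentiating (1) gives $\mathcal L\dot r_I=\dot r_I$, and (4) gives $\mathcal L^*f_I=f_I$. For analytic $h\not\equiv0$, Lemmas 1(c) and 2 give
$$
S(\mathcal Lh)\le S(h),\qquad S(\mathcal L^*h)\le S(h).\tag{8}
$$
Equality in the first inequality requires $\mathcal Lh$ to have only simple zeros.

We also use two elementary facts. The count $S$ is lower semicontinuous under uniform convergence. It is locally constant in $C^1$ near a function with only simple zeros.

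*Step 1: one peak.* We follow the planar projection idea of [12]. For $0<c<T$, subtract (1) from its translate by $c$. The difference $d_c=r_I(\cdot+c)-r_I$ is fixed by the loop operator built from the averages $\frac12\big(w_\alpha(\cdot+c)+w_\alpha\big)$. These averages have the same $q_\alpha$ and $\nu_\alpha$, so (8) and its equality condition hold for this operator too.

If $d_c\equiv0$, then the differences of all other variables vanish in turn around the circuit, contradicting the minimality of $T$. Likewise $\dot r_I\not\equiv0$. Hence $\dot r_I$ and all the $d_c$ have only simple zeros.

It follows that $t\mapsto(r_I,\dot r_I)$ is a regular simple closed curve, so its tangent turns through $\pm2\pi$. The tangent $(\dot r_I,\ddot r_I)$ is vertical exactly at the zeros of $\dot r_I$, and its angular velocity there equals $-1$. There are therefore exactly two such zeros. For PING, starting the loop at $E$ gives the same result for $r_E$.

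*Step 2: the leading spectral subspace has dimension at most three.* Let $\mathcal V$ be the real spectral subspace of $\mathcal L$ for the eigenvalues of modulus at least one. It is finite dimensional, and $\mathcal L$ is invertible on it. The operator $\mathcal L$ inverts a differential operator with analytic coefficients and nonvanishing leading coefficient. A basis of $\mathcal V$ thus solves an analytic linear differential system, so all elements of $\mathcal V$ are analytic.

For $\rho\ge1$, let $\mathcal V_\rho$ be spanned by the real and imaginary parts of the eigenvectors whose eigenvalues have modulus $\rho$. On $\mathcal V_\rho$, the map $\mathcal L/\rho$ is conjugate to an orthogonal map. Hence $(\mathcal L/\rho)^{n_k}\to\mathrm{id}$ there, for some $n_k\to\infty$. For $0\ne g\in\mathcal V_\rho$,
$$
S(g)\le\liminf_kS(\mathcal L^{n_k}g)\le S(\mathcal Lg)\le S(g).
$$
Since $\mathcal L$ maps $\mathcal V_\rho$ onto itself, every nonzero element of $\mathcal V_\rho$ has only simple zeros.

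These elements satisfy $S\le2$. For $\rho=1$, the count $S$ is locally constant on $\mathcal V_1\setminus\{0\}$ and invariant under $g\mapsto-g$, so it equals $S(\dot r_I)=2$. For $\rho>1$, choose $\epsilon>0$ with $S(\dot r_I+\epsilon g)=2$. Then $(\mathcal L/\rho)^{n_k}(\dot r_I+\epsilon g)\to\epsilon g$, which gives $S(g)\le2$.

Now let $0\ne h\in\mathcal V$. By the Jordan form, a subsequence of the normalized iterates $\mathcal L^{-n}h$ converges to a nonzero element $g$ of some $\mathcal V_\rho$. Far along this subsequence,
$$
S(h)\le S(\mathcal L^{-n}h)=S(g)\le2.
$$
In a function space of dimension at least four, there are four points at which values can be prescribed freely, and this produces four sign changes. Hence $\dim\mathcal V\le3$.

*Step 3: the adjoint.* Let $\Pi$ be the spectral projection of $\mathcal L^*$ for the eigenvalues of modulus at least one. Its rank is $\dim\mathcal V\le3$. By density, there are trigonometric polynomials $g_1,g_2,g_3$ whose projections span its range. Let $e_1,e_2,e_3$ be the functions $1$, $\cos(2\pi t/T)$ and $\sin(2\pi t/T)$. For all but finitely many $\epsilon$, the space
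$$
\mathcal W=\operatorname{span}\{e_j+\epsilon g_j:\ j=1,2,3\}
$$
projects onto the range of $\Pi$.

A nonzero combination of the $e_j$ has at most two zeros, counted with multiplicity. By compactness and Rolle's theorem, $S\le2$ on $\mathcal W\setminus\{0\}$ when $\epsilon$ is small.

Choose $h\in\mathcal W$ with $\Pi h=f_I$. Then $(\mathcal L^*)^nh\to f_I$ in $L^2$. The convergence is also uniform, because $\mathcal L^*$ is bounded from $L^2$ to $C^0$. By (8), $S(f_I)\le2$. Since $-\mathcal L^*$ preserves nonnegativity, the fixed vector $f_I$ must change sign. Thus $S(f_I)=2$.

Finally, follow the loop $f_I\mapsto z_I\mapsto y_I\mapsto\cdots\mapsto f_I$. The count $S$ never increases, so it equals two throughout. Lemma 1(c) shows that each $z_\alpha$ in the loop has exactly two zeros, both simple. By Lemma 2, $y_\alpha$ has exactly two zeros, and neither is a zero of $z_\alpha$. They are simple because $\tau_s\dot y_\alpha=y_\alpha-z_\alpha$. ∎

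### Narrow spike volleys

Theorems 1(b) and 2(b) concern a nearly homogeneous population. Its limiting mPRC vanishes at the spike, so we must find the sign of the correction. Consider
$$
\dot X=F(X)+b\,r,\qquad \dot w=w^2+A(X)+i\delta,\qquad r=\operatorname{Im}w/\pi,\tag{9}
$$
with $X,b\in\mathbb R^d$, and with $F$ and $A$ real and smooth.

The *pulse-coupled limit* is defined as follows. Starting from a post-spike state $X_0$, solve $\dot X=F(X)$ and
$$
\ddot u+A(X)u=0,\qquad u(0)=0,\quad \dot u(0)>0,
$$
so that $w=-\dot u/u$. The next spike occurs at the first positive zero $T(X_0)$ of $u$. The return map is $P(X_0)=X(T)+b$. At a fixed point of $P$, put
$$
m=\frac{\dot u(0)^2}{\dot u(T)^2},\qquad \gamma=-DT\,(1-DP)^{-1}.
$$
At a stable fixed point, the linear form $\gamma$ is the differential of the asymptotic phase in $X$ at the spike.

Let $A_\xi(t)$ be the variation of $A(X(t))$ caused by a variation $\xi$ of $X_0$. Multiplying the varied equation by $u$ and integrating gives the first identity below. Differentiating $\dot u^2+Au^2$ gives the second:
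$$
\dot u(T)^2\,DT\,\xi=-\int_0^TA_\xi u^2,\qquad
\dot u(T)^2-\dot u(0)^2=\int_0^T\dot Au^2.\tag{10}
$$
Taking $\xi=F(X_0)$ gives $DT\,\xi=m-1$ and $DP\,\xi=mF(X(T))$. Since $\gamma=\gamma DP-DT$, we obtain
$$
1-\gamma F(X_0)=m\,\big(1-\gamma F(X(T))\big).\tag{11}
$$

**Lemma 3.** *Suppose that $P$ has a fixed point $X_0$ at which $DP$ has spectral radius less than one and $m<1$. Suppose also that $\gamma F<1$ on the closed segment from $X(T)$ to $X_0$. Then, for small $\delta>0$, system (9) has an exponentially stable cycle with $r>0$, which converges to the pulse-coupled orbit away from the spike. Its current mPRC $z$ converges uniformly to $Cu^2$, with $C>0$. Moreover:*

- *if $\gamma b>0$, then $z>0$ everywhere;*
- *if $\gamma b<0$, then $-\min z\asymp\delta$, and $z<0$ for a time $\asymp\sqrt\delta$ per cycle.*

*Proof.* Away from the spike, (9) is smooth up to $\delta=0$ in the coordinates $X$, $V=\operatorname{Re}w$ and $\varrho=\operatorname{Im}w/\delta$. Near the spike, use coordinates $(p,Y,h)$ defined by
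$$
-\frac1w=p+i\delta h,\qquad \vartheta=\frac1\pi\arctan\frac p{\delta h},\qquad Y=X-\vartheta b .
$$
With $A$ and $F$ evaluated at $Y+\vartheta b$, the equations become
$$
\begin{aligned}
\dot p&=1+A(p^2-\delta^2h^2)-2\delta^2ph,\\
\dot h&=2Aph+p^2-\delta^2h^2,\\
\dot Y&=F+\tfrac\delta\pi(Ah+p)\,b .
\end{aligned}
$$

*Existence of the cycle.* Keep $Y$ bounded and $h$ in a compact subset of $(0,\infty)$. On a small fixed interval $|p|\le p_0$ we have $\dot p\ge1/2$, so $p$ can serve as the independent variable for $(Y,h,t)$. The right sides and their derivatives in $(Y,h)$ are bounded uniformly in $\delta$, because
$$
|\vartheta|\le\frac12,\qquad |\partial_h\vartheta|=\frac{\delta|p|}{\pi(p^2+\delta^2h^2)}\le\frac1{2\pi h}.
$$
They converge as $\delta\to0$, uniformly outside any neighborhood of $p=0$, with $\vartheta\to\frac12\operatorname{sign}p$. By Gronwall's inequality, the passage maps and passage times between levels of $p$ converge in $C^1$, uniformly in the levels. The Poincaré map $\mathcal P$ and the return time $\mathcal T$ on the section $p=p_0$ therefore converge in $C^1$.

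In the limit, $X$ follows the pulse-coupled dynamics independently of $h$. Between spikes, $h\dot u^2=\varrho u^2$ has derivative $u^2$. From one spike to the next,
$$
h\mapsto mh+\dot u(T)^{-2}\int_0^Tu^2 .
$$
The limiting Poincaré map is thus triangular, with an exponentially stable fixed point at which $h>0$. This fixed point persists for small $\delta$.

*Derivatives of the phase.* On the section, $D\Theta=-D\mathcal T(1-D\mathcal P)^{-1}$. Transporting this by the passage maps shows that $D\Theta$ converges away from the spike. It also shows that $\Theta_Y$ converges uniformly on $|p|\le p_0$, to a continuous limit equal to $\gamma$ at $p=0$.

The $h$-derivatives of the equations for $Y$ and $t$ are $O(\delta+|\partial_h\vartheta|)$, whose integral in $p$ is $O(\delta\log\frac1\delta)$. Away from the spike, $\varrho$ affects the other variables only at order $\delta$. On the section we have
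$$
\Theta_h(1-\mathcal P_{hh})=\Theta_Y\mathcal P_{Yh}-\mathcal T_h,\qquad \mathcal P_{hh}\to m<1 .
$$
Hence $\Theta_h=O(\delta\log\frac1\delta)$ there and, by transport, on all of $|p|\le p_0$.

The identity $\dot\Theta=1$ now gives $\Theta_p=1-\gamma F(X)+o(1)$ as $(p,\delta)\to0$. In this limit $X$ approaches the segment in the hypothesis. So $\Theta_p$ lies between two positive constants for small $|p|$ and $\delta$.

*The sign of $z$.* Differentiation in $V$, at fixed $X$ and $r$, changes $p$, $h$ and $Y$ at the rates $p^2-\delta^2h^2$, $2ph$ and $\delta hb/\pi$. Therefore
$$
\begin{aligned}
z&=(p^2-\delta^2h^2)\Theta_p+2ph\,\Theta_h+\frac{\delta h}\pi\Theta_Yb\\
&=p^2\Theta_p+\frac{\delta h}\pi\gamma b+o(p^2+\delta)
\end{aligned}\tag{12}
$$
as $(p,\delta)\to0$. Here we used $|p|\,\delta\log\frac1\delta=o(p^2+\delta)$.

Between spikes, the limit of $z$ solves $\dot z=-2Vz$, so it equals $Cu^2$. Equation (12) gives $C>0$ and uniform convergence. Thus $z>0$ outside any fixed neighborhood of the spike when $\delta$ is small. Inside a small neighborhood, both conclusions follow from (12). ∎

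**Proof of Theorem 1(b).** Apply Lemma 3 to the interneurons, with $X=s_{II}$, $F=-X/\tau_s$, $b=J_{II}/\tau_s$, $A=\eta_I-X$ and $\delta=\Delta_I$. For $X_0\ge0$, Sturm comparison gives $\pi/\sqrt{\eta_I}\le T<\infty$. Hence the continuous map $P(X_0)=X_0e^{-T/\tau_s}+b$ has a positive fixed point. Since $\dot A=X/\tau_s>0$, equation (10) gives
$$
0<m<1,\qquad T'=\frac{\tau_s}{X_0}(1-m),\qquad P'=me^{-T/\tau_s}.
$$
Thus $\gamma b<0$. For $0\le X\le X_0$, we also have $\gamma F(X)\le(1-m)/(1-P')<1$.

The lemma gives the estimates for $z_I$, and $y_I\to CK^*u^2>0$ uniformly. The pyramidal cells do not feed back. Under any periodic drive their Riccati equation has a periodic solution with positive rate [13], and it is exponentially stable by (2). ∎

### Sharpness of one half

We use Fenichel's theorem [14] in the following form. Suppose that the fast subsystem of a smooth singularly perturbed system has an exponentially stable equilibrium, depending smoothly on slow variables in a compact region. Then there is an attracting slow manifold with an invariant family of stable fibers. Both depend smoothly, to any prescribed finite order, on the slow variables and the small parameter. In particular, exponentially stable cycles of the reduced system persist, and their asymptotic phases, which are constant on fibers, converge in $C^1$.

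As $\tau_s\to0$ in (1), the fibers become parallel to the synaptic axes, so $z_E$ converges uniformly. It therefore suffices to prove Theorem 2(b) for instantaneous synapses. With $\eta_I=0$, that system is (9) with
$$
X=w_I\in\mathbb C,\quad F(X)=X^2+i\Delta_I,\quad b=J_{IE},\quad A=\eta_E-M\operatorname{Im}X,
$$
where $M=J_{EI}/\pi$ and $\delta=\Delta_E$. We first choose the orbit of the interneurons and then fit the pyramidal parameters to it.

*Step 1: the orbit of the interneurons.* For $\Delta_I=0$ and $L\in[1/2,2]$, the solution
$$
X(t)=-\frac1{t-L+i},\qquad 0\le t\le2L,
$$
has an imaginary part that rises and then returns transversally to its initial value. Its spike count is $\frac2\pi\arctan L$.

Fix a small $\Delta_I>0$. From the same initial points we obtain arcs $X:[0,T]\to\mathbb C$, depending continuously on $L$, with these properties:

- $U=\operatorname{Im}X-\operatorname{Im}X(0)$ is positive on $(0,T)$ and vanishes at $T$;
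- $a_0=\dot U(0)$, $a_1=-\dot U(T)$ and $b=X(0)-X(T)$ are positive;
- $\nu=\frac1\pi\int_0^T\operatorname{Im}X$ is below $1/2$ at $L=1/2$ and above $1/2$ at $L=2$.

The linearized flow along the arc is multiplication by $\Lambda=qe^{2\pi i\nu}$, with $q<1$ as in (2). In particular $\dot X(T)=\Lambda\dot X(0)$. Define the real-linear maps
$$
T_\infty\xi=\frac{\operatorname{Im}(\Lambda\xi)}{a_1},\qquad
P_\infty\xi=\Lambda\xi+\dot X(T)\,T_\infty\xi,\qquad
\gamma_\infty=-T_\infty(1-P_\infty)^{-1}.
$$
They describe pyramidal cells that fire exactly when inhibition falls to a fixed level. The range of $P_\infty$ is the real axis, so its eigenvalues are $0$ and
$$
\mu=P_\infty1=\frac{\operatorname{Im}\big(\Lambda\overline{\dot X(T)}\big)}{a_1}=-\frac{q^2a_0}{a_1}.
$$
Since $T_\infty\dot X(0)=-1$ and $P_\infty\dot X(0)=0$, we have $\gamma_\infty\dot X(0)=1$. Also
$$
\gamma_\infty b=-\frac{bq\sin2\pi\nu}{a_1(1-\mu)}.
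$$
At the largest $L$ for which $\nu=1/2$, we have $\Lambda=-q$. There $a_1=qa_0$, $\mu=-q$ and $\gamma_\infty\dot X(T)=-q$. By continuity, a slightly larger $L$ gives
$$
\tfrac12<\nu<\tfrac12+\varepsilon,\qquad a_1<a_0,\qquad|\mu|<1,\qquad\gamma_\infty\dot X(T)<1,\qquad\gamma_\infty b>0.\tag{13}
$$
Fix this arc and set $J_{IE}=b$.

*Step 2: the pyramidal cells.* Let $\lambda$ be the lowest Dirichlet eigenvalue of $-d^2/dt^2+MU$ on $[0,T]$. Let $u$ be its positive eigenfunction, with $\int u^2=1$. Set $\eta_E=\lambda+M\operatorname{Im}X(0)$. Then $A=\lambda-MU$ along the arc, so $X(0)$ is a fixed point of $P$ for every $M>0$.

We claim that, as $M\to\infty$, the measure $u^2dt$ concentrates at $T$, and
$$
\dot u(0)^2=o(M),\qquad \dot u(T)^2\sim a_1M.\tag{14}
$$
This follows from a standard localization argument. Let $\kappa>0$ be the lowest Dirichlet eigenvalue of $-d^2/dt^2+t$ on the half-line. Rescaled test functions near $T$ give
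$$
\int\dot u^2+M\int Uu^2=\lambda\le(\kappa+o(1))(a_1M)^{2/3}.
$$
Hence $\int Uu^2\to0$, and the mass concentrates at the endpoints.

Choose $a\in(a_1,a_0)$. Take a smooth cutoff $\chi$, equal to one near $0$ and supported in an interval $[0,t_0]$ on which $U\ge at$. Multiplying the eigenvalue equation by $\chi^2u$ gives
$$
\kappa(aM)^{2/3}\int\chi^2u^2\le\int\Big(\frac{d(\chi u)}{dt}\Big)^2+M\int U\chi^2u^2=\lambda\int\chi^2u^2+\int\dot\chi^2u^2 .
$$
Since $a>a_1$, it follows that $\int\chi^2u^2\to0$. The mass therefore concentrates at $T$.

The function $e=\dot u^2+Au^2$ satisfies $\dot e=-M\dot Uu^2$ and $\int|e|\le2\lambda$. So
$$
\dot u(0)^2=-\int\frac d{dt}(\chi^2e)=M\int\chi^2\dot Uu^2+O(\lambda)=o(M).
$$
The second identity in (10) completes (14).

*Step 3: the hypotheses of Lemma 3.* Here $A_\xi=-M\operatorname{Im}\big(\xi e^{2\int_0^tX}\big)$. By (10) and (14),
$$
DT\to T_\infty,\qquad DP\to P_\infty,\qquad \gamma\to\gamma_\infty,\qquad m\to0 .
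$$
Fix $M$ large. By (13), the fixed point is exponentially stable, $m<1$, $\gamma b>0$ and $\gamma F(X(T))<1$. Identity (11) then gives $\gamma F(X(0))<1$.

The segment from $X(T)$ to $X(0)$ is horizontal. On it, $\gamma F$ is a quadratic in $\operatorname{Re}X$ with leading coefficient $\gamma b/b>0$. By convexity, $\gamma F<1$ on the whole segment.

Lemma 3 now gives a rhythm with $z_E>0$ for small $\Delta_E$. Since $r_I$ stays bounded through the volley, $\nu_I\to\nu$. Taking $\Delta_E$ small and then $\tau_s$ small proves Theorem 2(b). ∎

### Existence of stable sparse rhythms

We prove Theorem 3(b). The onset of oscillations in the ING equations was studied in [15]. Here we need stability together with a small spike count.

For ING, the variable $x=(\pi r_I)^{-1/2}$ satisfies exactly
$$
\ddot x+2\Delta_Ix^2\dot x+\tfrac14\Delta_I^2x^5-x^{-3}+(\eta_I-s_{II})x=0 .
$$
For $j,c>0$, set $J_{II}=\pi j$, $\eta_I=j+1$ and $\Delta_I=cj\tau_s$. On the slow manifold for small $\tau_s$, we have $s_{II}=jx^{-2}+2j\tau_sx^{-3}\dot x+O(\tau_s^2)$. Hence
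$$
\ddot x+G(x)=-2j\tau_s(cx^2-x^{-2})\dot x+O(\tau_s^2),\qquad G(x)=(j+1)x-\frac jx-\frac1{x^3}.
$$
The unperturbed equation has a center at $x=1$, where
$$
G=(2j+4)(x-1)-(j+6)(x-1)^2+\cdots .
$$
Let $D_a$ be the region of the $(x,\dot x)$ plane enclosed by the orbit of energy $(j+2)a^2$ above the minimum. The energy gained in one turn is
$$
2j\tau_s\iint_{D_a}(x^{-2}-cx^2)\,dx\,d\dot x+O(\tau_s^2).
$$
Up to $O(a^3)$, the means of $x-1$ and $(x-1)^2$ over $D_a$ are $\frac{j+6}{2j+4}\frac{a^2}4$ and $\frac{a^2}4$. Therefore
$$
\frac{\iint_{D_a}x^{-2}}{\iint_{D_a}x^2}=1-\frac{2a^2}{j+2}+O(a^3).
$$
This ratio is analytic in $a$, so its derivative is negative for small $a>0$. Choose such an $a$, and let $c$ be the value of the ratio there. The leading term of the energy gain then has a simple zero with negative slope. For small $\tau_s$ this gives an exponentially stable cycle. Its spike count is as close as we wish to $\sqrt{2/(j+2)}$, which is small for large $j$. The driven pyramidal population is added as in the proof of Theorem 1(b).

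The same calculation applies when the inhibition passes through two synaptic filters in series, with $2\tau_s$ in place of $\tau_s$. Fix such a cycle, with coupling $J=\pi j$. To realize it in PING, take
$$
\Delta_E=2\pi,\quad\eta_E=-N^2,\quad J_{EI}=\epsilon N^2,\quad J_{IE}=\frac{2JN}\epsilon,\quad\eta_I=j+1-\frac{2J}\epsilon .
$$
In the variables $v=V_E/N$, $\rho=Nr_E$ and $\sigma=s_{EI}/J_{EI}$, the pyramidal equations become
$$
\dot\rho/N=2+2\rho v,\qquad\dot v/N=v^2-1-\epsilon\sigma-\pi^2\rho^2/N^4 .
$$
As $N\to\infty$, this fast subsystem has the exponentially stable equilibrium $v=-\sqrt{1+\epsilon\sigma}$, $\rho=-1/v$. There
$$
J_{IE}r_E=2J/\epsilon-J\sigma+O(\epsilon).
$$
The constant cancels against $\eta_I$, which leaves an $O(\epsilon)$ perturbation of the doubly filtered ING system. The cycle persists if we take $\epsilon$ small and then $N$ large. Its count $\nu_I$ changes arbitrarily little, and $\nu_E=O(1/N)$. ∎
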